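# ABDUCTION WITH PENALIZATION UNDER GENERAL COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ianni, Leone, Perri and Scarcello allow the penalties of an abductive explanation to be combined by any polynomial-time cost function, and find that "negation comes for free". Their lower bounds use one cost function, the sum. We ask what happens for the others, over propositional programs.

We first show that, for every rational-valued polynomial-time cost function, the complexity of relevance and necessity is determined by the number $K$ of different costs of sets containing the queried hypothesis. If $K\le(1-\varepsilon)2^m$, then $m+1$ NP queries suffice. Conversely, any given penalty assignment with $K\ge(1+\varepsilon)2^m$ can simulate $m+1$ queries. Both the algorithm and the reduction are randomized. Under a mild padding condition the reduction uses no negation, so negation remains free.

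We then ask whether stratified negation can be removed from a program while keeping its hypotheses, costs and optimal explanations. For strictly increasing costs of degree at most two, a polynomial increase in size suffices. For strictly increasing costs of degree three, we prove an unconditional superpolynomial lower bound.

## 1 Introduction

Abduction looks for hypotheses which, added to a theory, account for some observations. When the theory is a logic program [14], negation makes it easy to describe defaults and exceptions. Since there are usually many explanations, one needs a way to rank them.

In *abduction with penalization* [13], each hypothesis has a penalty, and a cost function combines the penalties of an explanation. For instance, suppose that the hypotheses are faults in a plant. We may add up their repair costs, count only the worst few, or grant a discount when two repairs need the same technician. The model of [13] admits all these choices, as it asks only that costs be computable in polynomial time.

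The known lower bounds, however, concern particular orderings, such as cardinality, priorities and sums [9, 13]. For sums, deciding whether a hypothesis is relevant or necessary is $\Delta_2^P$-complete with or without negation. The journal version [16] of [13] keeps only the sum. In this paper we study the question left behind: *for which cost functions does negation come for free?*

The question can be read in terms of computational complexity. We must then find the complexity associated with an arbitrary cost function. It turns out that only the number of values matters: each doubling of this number is worth exactly one NP query (Theorem 4.3, which uses randomization). Krentel [15] related NP queries to the *bit length* of the optimum. Our theorem applies even when the values are long, sparse and without arithmetic structure, and its hardness part applies to each cost function separately. For *paddable* cost functions it holds for positive programs too. Some such condition is needed (Example 6.3).

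The question can also be read in terms of knowledge representation: can the same optimal explanations be described concisely without negation? For stratified programs and strictly increasing costs, the answer is yes up to degree two and no from degree three on (Theorems 5.3 and 5.4).

The negative answer rests on a lower bound for monotone circuits. Such bounds have been applied to positive programs before [1], and they are known for functions in P [19, 20] and even in $\mathrm{AC}^0$ [6]. Here we need one for a threshold of a cubic polynomial that *itself increases on the whole Boolean cube*. This is a stronger requirement than monotonicity of the threshold function, and we know of no published bound that meets it in any constant degree.

## 2 Preliminaries on Logic Programming

A *program* $LP$ is a finite set of propositional rules
$$a\leftarrow b_1,\dots,b_k,\neg b_{k+1},\dots,\neg b_l.$$
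It is *positive* if $\neg$ does not occur in it, and *stratified* if no atom depends on itself through a negative literal.

Given a set of atoms $M$, delete the rules containing some $\neg b$ with $b\in M$, and then delete the remaining negative literals. If $M$ is the least model of the result, it is a *stable model* of $LP$ [10]. A stratified program has exactly one stable model, computable in polynomial time.

A Boolean circuit can be written as a stratified program of linear size, with one atom for each gate. The program is positive if the circuit is *monotone*, that is, built from binary AND and OR gates and constants. A nondeterministic input $y$ is provided by the unstratified rules $y\leftarrow\neg\bar y$ and $\bar y\leftarrow\neg y$.

## 3 A Model with General Cost Functions

A *cost function* is a polynomial-time map $cost$ from finite multisets of penalties to rational numbers. Penalties are positive rationals, in some fixed encoding.

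**Definition 3.1** [13] A *problem of abduction with penalization* (PAP) is a tuple $\mathcal P=\langle H,LP,O,\gamma,cost\rangle$. Here $H$ is a finite set of atoms (*hypotheses*), $O$ is a finite set of literals (*observations*), and $\gamma$ assigns a penalty to each hypothesis. We write $c(S)=cost(\gamma(S))$.

A set $S\subseteq H$ is *admissible* if $LP\cup S$ has a stable model in which $O$ is true. The admissible sets of least cost are the *optimal solutions*. A hypothesis is *relevant* if it belongs to some optimal solution, and *necessary* if it belongs to all of them. ∎

The definition in [13] treats $\gamma(S)$ as a set, while the examples there count multiplicities. Multisets cover both readings.

**Definition 3.2** For $h\in H$, let
$$V(H,\gamma,h)=\{c(S)\mid h\in S\subseteq H\},\qquad K(H,\gamma,h)=|V(H,\gamma,h)|.\qquad∎$$

Note that $K$ does not depend on the program or on the observations.

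**Definition 3.3** A cost function is *paddable* if either

1. it ignores multiplicities, or
2. there is a penalty $e$ such that adding one copy of $e$ to each of two multisets never changes how their costs compare. ∎

The sum, the maximum and the probabilistic criterion $1-\prod_{h\in S}\gamma(h)$ of [13] are paddable. So is every cost function under the set reading.

## 4 Computational Complexity

### 4.1 Preliminaries on Complexity Theory

Oracle queries are adaptive. The classes $\Delta_2^P$ and $\Theta_2^P$ allow polynomial time with polynomially many and logarithmically many NP queries, respectively. We use the set lower bound protocol of Goldwasser and Sipser, in its usual amplified form.

**Proposition 4.1** [11] *Let $(W_z)$ be a family of sets of strings of length polynomial in $|z|$, with "$w\in W_z$" in NP. There is an NP predicate $G(z,\theta,\eta,k,r)$ with the following property. Here $\theta$ is a positive integer in binary, $1/\eta$ and $k$ are integers in unary, and $r$ is a random string of polynomial length. Except with probability $2^{-k}$, the predicate is true if $|W_z|\ge\theta$ and false if $|W_z|\le(1-\eta)\theta$.*

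### 4.2 Complexity Results

The idea is to move through the ordered set $V$ by jumps whose lengths are certified approximately. Lengths growing by a factor slightly below two reach every value. Lengths growing by a factor slightly above two preserve the lexicographic order. A radix below two is also used to tolerate errors in analog-to-digital conversion [8]. Approximate ranks are used in [12] to find the minimum of a linear order.

**Lemma 4.2** *List $V(H,\gamma,h)$ as $v_1,\dots,v_K$, in increasing or decreasing order, and put a dummy value $v_0$ first. Let $\theta_0,\dots,\theta_{m-1}$ be positive integers in binary, and let $1/\eta$ be given in unary. For all but an exponentially small fraction of random strings $r$ of polynomial length, there are nondecreasing maps $f_i$ on $\{0,\dots,K,\infty\}$, with $f_i(\infty)=\infty$, such that for finite $j$:*

1. *$f_i(j)>j+(1-\eta)\theta_i$;*
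2. *$f_i(j)\le j+\theta_i$ whenever $j+\theta_i\le K$;*
3. *"$k\ge f_i(j)$" is an NP predicate of $i,v_j,v_k$, the given data and $r$.*

**Proof.** Write values in lowest terms. Membership in $V$ is in NP, hence so is membership in $W(v_j,v_k)=\{v_l\mid j<l\le k\}$. There are at most $m4^{|H|}$ triples $(i,j,k)$. By Proposition 4.1 and a union bound, almost every $r$ makes $G$ correct for all these sets and all thresholds $\theta_i$.

Let $F_i(v_j,v_k)$ say that $G$ holds for $W(v_{j'},v_{k'})$ and $\theta_i$, for some $j'\ge j$ and $k'\le k$. This is an NP predicate, and it stays true when $j$ decreases or $k$ increases. Let $f_i(j)$ be the least $k$ satisfying it, or $\infty$ if there is none. Items 1 and 2 follow from the two guarantees on $G$. ∎

For $b=b_{m-1}\cdots b_0\in\{0,1\}^m$, let $pos_j(b)$ be obtained from $j$ by applying the maps $f_i$ with $b_i=1$, in decreasing order of $i$. Then "$k\ge pos_j(b)$" is also an NP predicate. Indeed, we can guess the intermediate values, and overshooting does not help because the maps are nondecreasing.

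**Theorem 4.3** (Relevance and Necessity) *Fix any cost function and any rational $\varepsilon\in(0,1)$. The number $m$ is given in unary.*

*(a) Given a PAP, $h$ and $m$ with $K(H,\gamma,h)\le(1-\varepsilon)2^m$, the relevance of $h$ can be decided in randomized polynomial time with $m+1$ NP queries.*

*(b) Fix a polynomial-time machine $\mathcal M$ with an NP oracle. Suppose we are given $m$, an input $x$ on which $\mathcal M$ makes at most $m+1$ queries, and any $(H,\gamma,h)$ with $K(H,\gamma,h)\ge(1+\varepsilon)2^m$. Then we can construct in randomized polynomial time a PAP, with all penalties from $\gamma(H)$, in which $h$ is relevant iff $\mathcal M$ accepts $x$.*

*(c) If the cost function is paddable, the program in (b) can be made positive. In case 2 of Definition 3.3, the penalty $e$ is used as well.*

*The same holds for necessity. The error probability is exponentially small, and no randomness is needed if $2^m$ is polynomially bounded.*

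**Proof.** Let $\eta=1/\lceil(2m+2)/\varepsilon\rceil$, and assume that $r$ is as in Lemma 4.2.

(Membership). List $V$ in decreasing order. Let $t$ be the largest index such that some admissible set containing $h$ costs $v_t$, with $t=0$ if there is no such set. Put
$$\theta_0=1,\qquad\theta_{i+1}=\theta_i+\lfloor(1-\eta)\theta_i\rfloor+1.$$
Then $\theta_m\ge(2-\eta)^m>(1-\varepsilon)2^m\ge K$.

We choose $b_{m-1},\dots,b_0$ in turn. Let $j$ be the position reached from $0$ by the bits chosen so far. The algorithm knows $j$ only through these bits. Before choosing $b_i$, we maintain
$$j\le t<j+\theta_{i+1}.$$
Ask whether some admissible set containing $h$ has a cost $v_k$ with $k\ge f_i(j)$. This is an NP query, and it tells us whether $t\ge f_i(j)$.

- If the answer is no, set $b_i=0$. Item 2 of the lemma gives $t<j+\theta_i$.
- If the answer is yes, set $b_i=1$. Item 1 gives $f_i(j)\ge j+\theta_{i+1}-\theta_i$, so $f_i(j)\le t<f_i(j)+\theta_i$.

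After $m$ queries, $t=pos_0(b)$. If $b$ is all zeros, then $h$ is not relevant, and it is necessary iff nothing is admissible, which takes one query.

Otherwise, ask whether $c(S)<v_k$ for some admissible $S$ and some $k\ge pos_0(b)$. This holds iff some admissible set costs less than $v_t$, that is, iff $h$ is not relevant. For necessity, ask instead for $h\notin S$ and $c(S)\le v_k$.

(Hardness). List $V$ in increasing order, and put
$$T_0=0,\qquad\theta_i=\lfloor T_i/(1-\eta)\rfloor+1,\qquad T_{i+1}=T_i+\theta_i.$$
Since $\eta\le1/2$, we have $T_{i+1}+1\le2(1+\eta)(T_i+1)$. Thus $T_m+1\le2^m\exp(\varepsilon/2)<K$, and $pos_2(b)\le2+T_m\le K$ for all $b$.

The map $pos_2$ is strictly increasing. Indeed, suppose that $b<b'$ first differ at bit $i$, after reaching position $j$. Then
$$pos_2(b)\le j+T_i<j+(1-\eta)\theta_i<f_i(j)\le pos_2(b').$$
Together with the index $1$, we obtain $2^m+1$ indices $k_0>k_1>\dots>k_{2^m}=1$. Given $l$ and $v\in V$, the condition $v\ge v_{k_l}$ is in NP. To certify a starting index of at least $2$, we exhibit a smaller value.

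We now use Krentel's encoding of oracle computations [15], with a parity adjustment in the style of mind-change arguments [3]. By padding and truncating, assume that $\mathcal M$ makes exactly $m+1$ queries whatever the answers are. Read an answer string $a$ as an integer, with the first answer most significant and yes as $1$. Call $a$ *supported* if all its yes answers are correct in the run it determines. This is an NP property, and the true answer string $a^*$ is the largest supported one.

Let $\iota(a)\in\{a,a+1\}$ be odd if the run accepts and even otherwise, and let $l(a)=\lfloor\iota(a)/2\rfloor\le2^m$. Both maps are nondecreasing.

Add a hypothesis $\bar h$ with the same penalty as $h$. Declare $S$ admissible iff it contains exactly one of $h,\bar h$ and there is a supported $a$ such that

- $c(S)\ge v_{k_{l(a)}}$, and
- if $h\in S$, then the run with answers $a$ accepts.

This condition is computed by a nondeterministic circuit of polynomial size, and hence by a program.

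The optimal cost is $v_{k_{l(a^*)}}$. So $h$ is relevant iff some supported accepting $a$ has $l(a)=l(a^*)$. If $a^*$ accepts, take $a=a^*$. If it rejects, every supported accepting $a$ has $\iota(a)<\iota(a^*)=2l(a^*)$, so $l(a)<l(a^*)$. This proves (b) for relevance. Moreover, $\bar h$ is necessary iff $h$ is not relevant. Reversing the output of $\mathcal M$ and exchanging the names $h,\bar h$ gives the claim for necessity.

(Positive programs). For each input $z$ of the circuit, whether a hypothesis or a nondeterministic bit, add hypotheses $z^0,z^1$. Give them penalty $\gamma(h)$ in case 1 of Definition 3.3, and penalty $e$ in case 2.

Require exactly one of $z^0,z^1$. When $z$ is a hypothesis, also require exactly one of $z^0,z$. We express "exactly one of $y,y'$" by the rules
$$ok\leftarrow y,\qquad ok\leftarrow y',\qquad bad\leftarrow y,y'$$
and the observations $ok,\neg bad$, with fresh atoms each time. Push the negations of the circuit to its inputs, and replace $z$ by $z^1$ and $\neg z$ by $z^0$.

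The program is now positive. In case 1 the costs of admissible sets are unchanged. In case 2 every admissible set gains the same number of copies of $e$, so their order is unchanged.

Finally, if $2^m$ is polynomially bounded, so is each $\theta_i$. We can then replace $G$ by guessing $\theta_i$ distinct elements. ∎

Let $K(n)$ be the maximum of $K(H,\gamma,h)$ over triples of encoding length at most $n$.

**Corollary 4.4** *Suppose that $K(n^d)\ge2K(n)$ for some $d$ and all large $n$. Consider the languages decidable in polynomial time with polynomial advice and $\log_2K(n^{O(1)})$ NP queries. Relevance and necessity are complete for this class under polynomial-size many-one reductions. For a paddable cost function, this holds even for positive programs.*

**Proof.** Take $\varepsilon=1/2$. For membership, the advice gives $m=\lceil\log_2K(n)\rceil+1$ and a random string that works for all inputs of length $n$. The number of queries is at most $\log_2K(n)+3\le\log_2K(n^{d^3})$. For hardness, the advice gives a triple attaining the relevant maximum $K$, the number $m=\lfloor\log_2K\rfloor-1$, and a good random string. ∎

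## 5 Eliminating Negation

The *size* $|\mathcal P|$ of a PAP is $|H|$ plus the number of literal occurrences in $LP$ and $O$. A *positive equivalent* of $\mathcal P$ is a PAP with a positive program and the same hypotheses, costs and optimal solutions. It may use new auxiliary atoms, and both positive and negative observations. We do not allow new hypotheses, since they change the space of explanations.

We call $c$ *increasing* if $S\subsetneq S'$ implies $c(S)<c(S')$. Its *degree* is that of the multilinear polynomial representing it. Thus degree one gives sums, and degree two allows pairwise discounts and surcharges.

### 5.1 Preliminaries on Monotone Circuits

A *minterm* of a monotone function is a minimal accepted set. A *$p$-random* set contains each element independently with probability $p$.

**Proposition 5.1** [4] *Every threshold function with nonnegative real weights on $n$ variables has a monotone circuit of size $n^{O(1)}$.*

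**Proposition 5.2** (Robust sunflowers [2, 18]) *There is a constant $B_0\ge1$ with the following property. Let $0<p,\zeta\le1/2$ and $j\ge1$, and let $\mathcal F$ be a family of more than $(B_0\ln(j/\zeta)/p)^j$ sets of size $j$. Then some member of $\mathcal F$ has a proper subset $C$ such that, for $p$-random $Y$, the set $C\cup Y$ includes a member of $\mathcal F$ with probability at least $1-\zeta$.*

### 5.2 Succinctness Results

**Theorem 5.3** (Quadratic costs) *Every stratified PAP $\mathcal P$ with an increasing cost of degree at most two has a positive equivalent of size $|\mathcal P|^{O(1)}$. The bound is independent of the coefficients.*

**Proof.** If nothing is admissible, use the empty program and observe a fresh atom. Otherwise, let $\tau$ be the optimal cost, and let $T(S)$ say that $c(S)\ge\tau$.

Write $c=c(\emptyset)+\sum a_ix_i+\sum b_{ij}x_ix_j$. For each $b_{ij}<0$, substitute
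$$b_{ij}x_ix_j=|b_{ij}|\bigl((x_i\vee x_j)-x_i-x_j\bigr).$$
The coefficient of $x_i$ becomes $a_i+\sum_{j:b_{ij}<0}b_{ij}$. This is the increase in cost when $i$ is added to $\{j\mid b_{ij}<0\}$, so it is positive. Hence $T$ is a threshold, with nonnegative weights, of variables and of ANDs and ORs of pairs. By Proposition 5.1, it has a monotone circuit of polynomial size.

We now adapt Berkowitz's argument for slice functions [5]. Admissibility for a stratified program has a circuit of polynomial size, with negations only at the inputs. When $c(S)=\tau$, we have $h\notin S$ iff $T(S\setminus\{h\})$. Replace each negated input accordingly, and conjoin the output with $T(S)$.

The resulting circuit is monotone. It rejects all sets cheaper than $\tau$, and among the sets of cost $\tau$ it accepts exactly the admissible ones. Write it as a positive program and observe its output. ∎

The construction uses the optimal cost, so it bounds the size of the translation and not the time needed to find it. It works for real coefficients and depends only on the order of the costs. By taking logarithms, it therefore covers the probabilistic criterion with probabilities in $(0,1)$.

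**Theorem 5.4** (Cubic costs) *For every $\alpha<5/4$, there are arbitrarily large stratified PAPs $\mathcal P$, with increasing costs of degree three, all of whose positive equivalents have size at least $\exp((\ln|\mathcal P|)^\alpha)$. They share a single paddable cost function.*

For vectors $v_1,\dots,v_N\in\{\pm1\}^D$ and $S\subseteq[N]$, define
$$W_S=\sum_{i\in S}v_iv_i^{\mathsf T},\qquad
\Phi(S)=\operatorname{tr}(W_S^3)=\sum_{i,j,k\in S}\langle v_i,v_j\rangle\langle v_j,v_k\rangle\langle v_k,v_i\rangle.$$
This is an integer polynomial of degree at most three. It is increasing, because adding $v_iv_i^{\mathsf T}$ lowers no eigenvalue and raises their sum. We prove the next result in Section 5.3.

**Theorem 5.5** *For every $\alpha<5/4$ and infinitely many $N$, there are such vectors, with $D=(\log N)^{O(1)}$, and an integer $\tau$ for which "$\Phi(S)\ge\tau$" requires monotone circuits of size at least $\exp((\ln N)^\alpha)$.*

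**Proof of Theorem 5.4.** Assume $\alpha>1$, and apply Theorem 5.5 with a slightly larger exponent. Let $J=\Phi([N])\le(ND)^3$. The threshold function is not constant, so $0<\tau\le J$.

Take the hypotheses $[N]$ and $2J$ extra ones. For a set $E$ of extra hypotheses, put $c(S\cup E)=\Phi(S)+|E|$. If the penalties encode the vectors, and a special penalty marks the extra hypotheses, this is one fixed paddable cost function. A stratified program of size $N^{O(1)}$ admits exactly the sets of cost $\tau+J$, all of which are then optimal.

Consider a positive equivalent $\mathcal P'$. Let $U^+$ say that all positively observed atoms are derived, and let $U^-$ say that some negatively observed atom is derived. Both functions are monotone, and admissibility is $U^+\wedge\neg U^-$. Unrolling the computation of the least model gives a monotone circuit of size $O(|\mathcal P'|^2)$ for $U^+$.

Fix a set $E_0$ of $J$ extra hypotheses.

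- If $\Phi(S)\ge\tau$, then $S\cup E_0$ includes an optimal solution, so it satisfies $U^+$.
- If $\Phi(S)<\tau$, then $S\cup E_0$ is properly included in an optimal solution, so it falsifies $U^-$. It is too cheap to be admissible, so it also falsifies $U^+$.

Thus $U^+(S\cup E_0)$ computes "$\Phi(S)\ge\tau$", and the bound follows. ∎

### 5.3 A Hard Cubic Threshold

The notation in this subsection is independent of Section 4. We first give a form of Razborov's approximation method [19], following Cavalar, Kumar and Rossman [7].

**Lemma 5.6** *There is a constant $B$ with the following property. Let $N\ge2$ and $w\ge1$, and let $Y\subseteq[N]$ be $p$-random, with $p\le1/2$. Let $X\subseteq[N]$ be random, and let $\mathcal E$ be an event of probability at least $3/4$ such that*
$$\Pr[\mathcal E\text{ and }A\subseteq X]\le\beta^{|A|}\quad(1\le|A|\le2w),\qquad\text{where }\beta\le\frac{p}{Bw\ln N}.$$
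*A monotone circuit that accepts $X$ whenever $\mathcal E$ holds, and rejects $Y$ with probability at least $3/4$, has at least $4^{w-1}$ gates.*

**Proof.** Put $\zeta=(2N+2)^{-2w}$ and $R=B_0\ln(2w/\zeta)/p$. For large enough $B$, we have $R\beta\le1/4$.

Call a monotone function $f$ *closed* if it accepts every $A$ with $|A|\le2w$ and $\Pr[f(A\cup Y)=1]\ge1-\zeta$. By Proposition 5.2, a closed function has at most $R^j$ minterms of size $j$, for $1\le j\le2w$.

We can close any $f$ by repeatedly accepting a violating set $A$ and its supersets. One step changes the value on $Y$ with probability at most $\zeta$. There are at most $(N+1)^{2w}$ steps, so the total is at most $4^{-w}$.

Approximate inputs and constants by themselves. At each gate, combine the two approximators, close the result, and keep only the minterms of size at most $w$. This turns a rejection of $Y$ into an acceptance with probability at most $4^{-w}$. It turns an acceptance of $X$ into a rejection only if $X$ includes a minterm of the closed function with size in $(w,2w]$. Jointly with $\mathcal E$, this has probability at most $\sum_{j>w}(R\beta)^j\le4^{-w}$.

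Suppose there are fewer than $4^{w-1}$ gates. The final approximator rejects $Y$ with probability above $1/2$, so it has no empty minterm. With probability above $1/2$, the event $\mathcal E$ holds and the approximator accepts $X$. But this probability is at most $\sum_{j\ge1}(R\beta)^j\le1/3$, a contradiction. ∎

**Proof of Theorem 5.5.** We construct a set $X$ that is much smaller than $Y$ but has a larger cost, because its vectors correlate with a hidden direction. Small subsets of $X$ will reveal little about this direction.

*Parameters.* Fix an integer $r\ge2$, let $t=14r$, and let $n\to\infty$. Put
$$s=n^{4r},\quad\rho=n^{2r},\quad m=n^{9r-1},\quad\varepsilon^2=s/m,\quad w=n^{5r-2},\quad L=n^{9r},$$
$$D=m^{2t},\qquad k=D^3,\qquad\delta=2^{-6ts},\qquad N=k/\delta.$$
Note that $\rho^2=s$, $\varepsilon^2w=1/n$, $\varepsilon^2s=o(1)$ and $\ln N=\Theta(s)$.

*Construction.* Let $I=[2t]\times[m]$. For $\omega\in\{\pm1\}^I$, let $v(\omega)\in\{\pm1\}^D$ be the tensor product of its $2t$ rows. For uniform $\omega$, we have $\mathbb E\,v(\omega)v(\omega)^{\mathsf T}=\mathrm{Id}$.

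A *key* $\kappa=(z,\pi)$ consists of signs $z\in\{\pm1\}^I$ and a coloring $\pi:I\to[\rho]$. For $\xi\in\{\pm1\}^\rho$, put
$$g_{\kappa,\xi}(\omega)=\prod_{x\in I}\bigl(1+\varepsilon z_x\xi_{\pi(x)}\omega_x\bigr).$$
This is the density, relative to the uniform distribution, of independent signs with means $\varepsilon z_x\xi_{\pi(x)}$. Its second moment is $(1+\varepsilon^2)^{2tm}\le e^{2ts}$.

Choose $\kappa$, $\omega_1,\dots,\omega_N$ and $\xi_1,\dots,\xi_N$ independently and uniformly, and set $v_i=v(\omega_i)$. Given these choices, put each $i$ into $X$ independently with probability $\min\{1,\delta g_{\kappa,\xi_i}(\omega_i)\}$. Let $Y$ be an independent $L\delta$-random set, and put $\tau=8D(Lk)^3+1$.

*Step 1: $Y$ is cheap.* The matrix $W_Y$ is a sum of $N$ independent terms and has mean $Lk\,\mathrm{Id}$. In the Frobenius norm,
$$\mathbb E\|W_Y-Lk\,\mathrm{Id}\|_F^2\le LkD^2=o((Lk)^2).$$
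Hence, with probability $1-o(1)$, all its eigenvalues are at most $2Lk$, and $\Phi(Y)<\tau$.

*Step 2: $X$ is expensive.* By the Chernoff bound, with probability $1-o(1)$ every color occurs at least $m/(2\rho)$ times in every row. Fix such a key.

The coordinates of $v(\omega)$ are indexed by tuples $(x_1,\dots,x_{2t})$, with $x_j$ in row $j$. Let $u$ have entry $\prod_jz_{x_j}$ if $\pi(x_{2j-1})=\pi(x_{2j})$ for all $j\le t$, and entry $0$ otherwise. Then $\|u\|^2\ge(m^2/(4\rho))^t$. Put $\hat u=u/\|u\|$. On the support of $u$ the signs from $\xi$ cancel in pairs. So, for every $\xi$,
$$\mu:=\mathbb E_\omega\bigl[g_{\kappa,\xi}(\omega)\langle v(\omega),\hat u\rangle\bigr]=\varepsilon^{2t}\|u\|\ge(n^{3r}/2)^t.$$

Let $Q=\sum_{i\in X}\langle v_i,\hat u\rangle$. Given the key, this is a sum of $N$ independent terms, each at most $\sqrt D$ in absolute value. Since $0\le y-\min\{1,y\}\le y^2$ for $y\ge0$,
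$$\mathbb EQ\ge k\bigl(\mu-\delta e^{2ts}\sqrt D\bigr)=k(\mu-o(1)),\qquad\operatorname{Var}Q\le kD.$$
The mean and variance of $|X|$ are at most $k$. By Chebyshev's inequality, $Q\ge k\mu/2$ and $|X|\le2k$ with probability $1-o(1)$. In that case,
$$\hat u^{\mathsf T}W_X\hat u\ge Q^2/|X|\ge k\mu^2/8,$$
so $\Phi(X)\ge k^3\mu^6/512$. Now $\mu^6/D\ge64^{-t}n^{28r}$, while $L^3=n^{27r}$. Thus $\Phi(X)\ge\tau$ for large $n$.

*Step 3: a moment bound.* We bound a truncated likelihood ratio, as is done for spiked random matrices (see [17]). Let $A\subseteq[N]$ have size $j$, with $1\le j\le2w$, and let $\Xi_A$ be the $j\times\rho$ matrix with rows $\xi_i$, $i\in A$. Call such a matrix *flat* if its squared operator norm is at most $w\sqrt n$. Define a function of the $\omega_i$ by
$$Z_A=\mathbb E_{\kappa,\Xi_A}\Bigl[\mathbf 1_{\Xi_A\text{ flat}}\prod_{i\in A}g_{\kappa,\xi_i}(\omega_i)\Bigr].$$
We claim that, for every fixed integer $\ell\ge2$, all large $n$ and all such $A$,
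$$\mathbb EZ_A^\ell\le2^j.\tag{1}$$

Expand the power using independent copies $(\kappa^a,\Xi^a)$, $a\le\ell$, and write $y^a_{ix}=z^a_x\Xi^a_{i,\pi^a(x)}$. Averaging over the single sign $\omega_{ix}$ gives
$$0\le\mathbb E\prod_a(1+\varepsilon y^a_{ix}\omega_{ix})\le\exp\Bigl(\varepsilon^2\sum_{a<b}y^a_{ix}y^b_{ix}+2^\ell\varepsilon^4\Bigr).$$
Multiply over all $i$ and $x$, and recall that $m\varepsilon^4=o(1)$. Apply the arithmetic-geometric mean inequality to the $q=\binom\ell2$ pairs. By symmetry,
$$\mathbb EZ_A^\ell\le e^{o(1)j}\;\mathbb E\Bigl[\mathbf 1_{\Xi^1\text{ flat}}\exp\Bigl(q\varepsilon^2\sum_{x\in I}z^1_xz^2_x\,G_{\pi^1(x),\pi^2(x)}\Bigr)\Bigr],$$
where $G=(\Xi^1)^{\mathsf T}\Xi^2$.

The entries of $q\varepsilon^2G$ are at most $2q/n\le1$ in absolute value, and $\cosh y\le1+y^2$ for $|y|\le1$. So the average of the exponential over the two keys is
$$\Bigl(\rho^{-2}\sum_{a,b\in[\rho]}\cosh(q\varepsilon^2G_{ab})\Bigr)^{2tm}\le\exp(\lambda\|G\|_F^2),\qquad\lambda=2tq^2\varepsilon^2.$$

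Fix a flat matrix $\Xi=\Xi^1$. Then $2\lambda\|\Xi\|^2\le4tq^2/\sqrt n\le1/2$. For a uniform sign column $\sigma$ and a standard Gaussian vector $\chi\in\mathbb R^\rho$,
$$\mathbb E_\sigma e^{\lambda\|\Xi^{\mathsf T}\sigma\|^2}
=\mathbb E_{\chi,\sigma}e^{\sqrt{2\lambda}\,\sigma^{\mathsf T}\Xi\chi}
\le\mathbb E_\chi e^{\lambda\|\Xi\chi\|^2}
=\det(\mathrm{Id}-2\lambda\Xi^{\mathsf T}\Xi)^{-1/2}
\le e^{2\lambda j\rho}.$$
The last step uses $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$ and $\|\Xi\|_F^2=j\rho$. The $\rho$ columns of $\Xi^2$ are independent, so together they contribute at most $e^{2\lambda\rho^2j}=e^{o(1)j}$. This proves (1).

*Step 4: no small set is too likely.* The operator norm of a $j\times\rho$ matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. Such nets exist with sizes at most $9^j$ and $9^\rho$, and $j+\rho\le3w$. By Hoeffding's inequality,
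$$\Pr[\Xi_A\text{ is not flat}]\le9^{3w}e^{-w\sqrt n/8}.$$
Given the key and the $\xi_i$, we have $\Pr[A\subseteq X]\le\delta^j$. Hence the probability that some $A\subseteq X$ of size at most $2w$ has a non-flat matrix is at most
$$2w\,k^{2w}9^{3w}e^{-w\sqrt n/8}=o(1).$$

If instead we condition on the $\omega_i$, then
$$\Pr[A\subseteq X\text{ and }\Xi_A\text{ is flat}\mid\omega_1,\dots,\omega_N]\le\delta^jZ_A.\tag{2}$$
Call $A$ *heavy* if $Z_A>n^j$. Since $k$ is a fixed power of $n$, we can fix $\ell$ with $n^{\ell-2}\ge k$. By (1) and (2), the probability that $X$ includes a heavy set with a flat matrix is at most
$$\sum_{j=1}^{2w}(N\delta)^j\,2^j\,n^{-(\ell-1)j}\le\sum_{j\ge1}(2/n)^j=o(1).$$

*Step 5: fixing the vectors.* Let $\mathcal E$ say that $\Phi(X)\ge\tau$ and that every nonempty $A\subseteq X$ of size at most $2w$ has a flat matrix and is not heavy. Both $\mathcal E$ and "$\Phi(Y)<\tau$" have probability $1-o(1)$. Fix $\omega_1,\dots,\omega_N$ so that both have conditional probability at least $3/4$.

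For $1\le|A|\le2w$ we now have $\Pr[\mathcal E\text{ and }A\subseteq X]\le(n\delta)^{|A|}$. Indeed, this probability is zero if $A$ is heavy, and (2) applies otherwise. Since $nw\ln N=O(n^{9r-1})=o(L)$, Lemma 5.6 applies with $\beta=n\delta$ and $p=L\delta$. It gives the bound $4^{w-1}$, where
$$w=\Theta\bigl((\ln N)^{(5r-2)/(4r)}\bigr).$$
Choosing $r$ large enough completes the proof. ∎

## 6 Further Examples

**Example 6.1 (Sums).** With penalties $1,2,4,\dots$, we have $K=2^{|H|-1}$. With unit penalties, $K=|H|$. Theorem 4.3 thus accounts for the familiar difference between polynomially and logarithmically many queries [9].

**Example 6.2 (The worst few faults).** Let $c(S)$ be the sum of the $\lceil\log_2|S|\rceil$ largest penalties of a nonempty set $S$, with penalties in binary. Clearly $K(n)\le n^{O(\log n)}$. Conversely, take the penalties $2,4,\dots,2^d$ and $d$ unit penalties, one of them for $h$. The sets of size $d$ containing $h$ already have at least $\binom d{\lceil\log_2d\rceil}$ different costs. Hence relevance is complete, in the sense of Corollary 4.4, for $O(\log^2n)$ queries.

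**Example 6.3 (Double faults).** Suppose that explanations with at most two faults are ranked by total penalty, and all larger ones are equally implausible:
$$c(S)=1-\frac1{2+\sum_{h\in S}\gamma(h)}\ \text{ if }|S|\le2,\qquad c(S)=1\ \text{ otherwise}.$$
Here $K\le|H|+1$, with equality for three or more hypotheses with distinct penalties. By the deterministic case of Theorem 4.3, relevance is $\Theta_2^P$-complete.

For stratified programs, however, relevance is in NP. We can test all sets of size at most two in polynomial time. If one is admissible, these tests settle the question. If none is, every admissible set is optimal, and we guess one containing $h$. So for this cost function negation does not come for free, unless NP = co-NP.

## 7 Conclusion

We have examined the claim that negation comes for free when the sum is replaced by another cost function. Up to randomization, the complexity of relevance and necessity is fixed by the number of costs, and for paddable cost functions negation does not change it. Negation can nevertheless make programs superpolynomially shorter. For stratified programs with increasing costs, this first happens at degree three.

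We leave open whether Theorem 4.3 holds without randomization in general, and whether the gap in Theorem 5.4 can be made exponential.
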